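# New facets for the flow formulation of the Traveling Deliveryman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méndez-Díaz, Zabala and Lucena formulated the Traveling Deliveryman Problem with precedence and flow variables and exhibited $O(n^4)$ facets of the associated polytope, where $n$ is the number of customers. We introduce a family of valid inequalities for that polytope and characterize its facet-defining members by a rank condition. The family supplies at least $n^{(4/27-o(1))n^3}$ explicit facets, which is best possible up to the constant in the exponent. We also determine all equations of the face induced by any nontrivial facet of a linear ordering polytope, provided that at least five customers lie outside its ground set. This leads to a closed-form facet-defining lifting of the $k$-Fence inequality for every $k\ge3$ and $n\ge 2k+5$.

**Keywords:** Traveling deliveryman problem; Integer programming; Facets; Lifting

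## 1. Introduction

A vehicle leaves a depot and must visit each of $n$ customers once. The Traveling Deliveryman Problem (TDP), also called the Minimum Latency Problem, asks for a visiting order that minimizes the sum of the arrival times.

Méndez-Díaz, Zabala and Lucena [9] modeled TDP by combining the variables of the Linear Ordering Problem (LOP) with one unit flow per customer. They found the dimension of the resulting polytope $\mathcal{CR}$ and listed several families of facets. Each of these inequalities involves at most four customers, so there are $O(n^4)$ of them. They also lifted the $k$-Fence inequalities of Grötschel, Jünger and Reinelt [6], but observed that their lifting does not define a facet.

Later polyhedral work has concentrated on other spaces of variables. Facets for the arc-position formulation appear in Abeledo et al. [1] and Miranda-Bront et al. [10], and a recent exact algorithm appears in Soulignac [11]. Arc and precedence variables are studied together by Hildenbrandt [7] and Mallach [8]. We know of no facets of $\mathcal{CR}$ published after [9].

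In this paper, the facet results of [9] are extended in three ways.

- We introduce *crossing inequalities* and give a necessary and sufficient condition for them to define facets (Proposition 2). It follows that $\mathcal{CR}$ has $n^{\Theta(n^3)}$ facets (Proposition 3).
- For every nontrivial LOP facet on at most $n-5$ customers, we find the equations and the dimension of the induced face of $\mathcal{CR}$ (Proposition 4).
- For all $k\ge3$ and $n\ge2k+5$, we lift the $k$-Fence inequality to an explicit facet (Proposition 6).

In terms of its dimension $d=\Theta(n^3)$, $\mathcal{CR}$ thus has $d^{\Theta(d)}$ facets. By Fleiner, Kaibel and Rote [5], no 0/1-polytope has an exponent of larger order. Other 0/1-polytopes with $d^{\Theta(d)}$ facets were obtained at random by Bárány and Pór [2], and explicit ones with almost factorially many facets by Castillo and Ferroni [3].

Crossing inequalities compare the flow entering a set with the flow leaving it, an idea also behind the admissible flow constraints of [1]. Their coefficients are modeled on the greedy vectors of Edmonds [4]. As in [9], facets are established by the indirect method.

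Section 2 fixes notation. Section 3 contains the results and their proofs, and Section 4 lists some open questions.

## 2. The formulation

Let $N=\{1,\dots,n\}$ be the set of customers and let $0$ be the depot. A *path* starts at $0$ and visits $N$ in some order. Its vector has $x_{ij}=1$ if customer $i$ precedes customer $j$, and $f_{ij}^k=1$ if arc $(i,j)$ is used on the way from $0$ to $k$. All other entries are zero. The polytope $\mathcal{CR}$ is the convex hull of these vectors, and its dimension is $n(n-1)(n-\frac52)+n-1$ [9].

We write $y_{ij}=f_{ij}^j$ for the indicator of arc $(i,j)$. Note that $f_{ij}^i=0$ and $f_{0j}^k=y_{0j}$. Every path is closed by a dummy arc to the depot, with indicator $y_{i0}=1-\sum_{j\in N\setminus\{i\}}y_{ij}$. All paths satisfy

$$x_{ij}+x_{ji}=1\qquad(i,j\in N,\ i\ne j),\tag{1}$$

$$\sum_{i\in (N\cup\{0\})\setminus\{j\}}f_{ij}^k=x_{jk}=\sum_{i\in N\setminus\{j\}}f_{ji}^k\qquad(j,k\in N,\ j\ne k),\tag{2}$$

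$$\sum_{i\ne j}y_{ij}=1=\sum_{i\ne j}y_{ji}\qquad(j\in N\cup\{0\}).\tag{3}$$

We call (2) and (3) the equations *at* $j$. A *function* is an affine function on $\mathcal{CR}$, written as

$$g=\gamma+\sum a_{ij}x_{ij}+\sum c_{ij}y_{ij}+\sum d_{ijk}f_{ij}^k,$$

where the last sum runs over distinct customers. Paths satisfying a valid inequality $h\ge0$ with equality are *tight*. If $h$ is not identically zero, the inequality defines a facet exactly when every function vanishing on the tight paths is a multiple of $h$.

Sets are identified with their incidence vectors. The terms of $g$ belonging to an arc $e=(i,j)$ add up to an *arc term* $y_e\psi_e(B)$. Here $B$ is the set of customers after $j$ and $\psi_e$ is affine. For arcs incident with the depot, $\psi_e$ is a constant.

We often use the following fact: a family of sets spans its space affinely if, for every element $k$, two of its members differ exactly in $k$.

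## 3. Polyhedral investigations

We begin with a normal form that is shared by our facet proofs. For $R\subseteq X$, a *quadruple of $(X,R)$* is a sequence $(i,u,v,j)$ of distinct elements of $X$ such that $u,v\in R$ and at least one of $i,j$ is in $R$.

**Lemma 1.** *Let $|R|\ge4$ and $|X|\ge5$. Suppose that*

$$c_{iu}+c_{uv}+c_{vj}-c_{iv}-c_{vu}-c_{uj}=\rho_{uv}\tag{4}$$

*for all quadruples of $(X,R)$. Then $\rho=0$, and there are numbers $\alpha_i,\alpha'_j$ with $c_{ij}=\alpha_i+\alpha'_j$ on every arc within $X$ that has an end in $R$.*

**Proof.** Subtracting a matrix $(\alpha_i+\alpha'_j)$ preserves (4). We may therefore fix $o\in R$ and assume $c_{io}=c_{oi}=0$ for all $i$.

Taking $v=o$ gives $c_{iu}-c_{uj}=\rho_{uo}$ for distinct $i,j\in X\setminus\{u,o\}$, at least one of them in $R$. These pairs form a connected bipartite graph on two copies of $X\setminus\{u,o\}$, because that set has at least three elements, at least two of them in $R$. Hence $c_{iu}=\xi_u$ and $c_{uj}=\eta_u$ do not depend on $i,j\ne o$.

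For distinct $u,v\in R\setminus\{o\}$ we have $\eta_u=c_{uv}=\xi_v$. Since $|R\setminus\{o\}|\ge3$, all these numbers equal one constant $\xi$. Take $\alpha_i=\alpha'_i=\xi/2$ for $i\neq o$ and $\alpha_o=\alpha'_o=-\xi/2$. Substitution in (4) gives $\rho=0$. □

Let $Z$ be a set of paths. A quadruple is *free in $Z$* if the sets $B$ for which $Z$ contains a pair of paths $A\,i\,u\,v\,j\,B$ and $A\,i\,v\,u\,j\,B$ affinely span $\mathbb R^{N\setminus\{i,u,v,j\}}$.

**Proposition 1.** *Let $R\subseteq X\subseteq N$, with $|R|\ge5$ and $|X|\ge6$. Suppose that all quadruples of $(X,R)$ are free in $Z$ and that $g$ vanishes on $Z$. Using (1) within $R$ and the equations at vertices of $X$, one can remove from $g$ all $x_{uv}$ with $u,v\in R$, and the terms of all arcs within $X$ that have an end in $R$.*

**Proof.** The difference of $g$ on the two paths above equals

$$C+\sum_{k\in B}(d_{iuk}+d_{uvk}+d_{vjk}-d_{ivk}-d_{vuk}-d_{ujk}),$$

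where $C$ depends only on the quadruple. By freeness, every bracket vanishes. For each $k$, apply Lemma 1 to $(d_{ijk})$ on $(X\setminus\{k\},R\setminus\{k\})$, and remove the required coefficients with equations (2) for this $k$.

The condition $C=0$ now becomes (4) with $\rho_{uv}=a_{vu}-a_{uv}$. By Lemma 1, equations (3) and (1) remove the remaining terms. □

### 3.1. Facet-defining inequalities

Fix an odd integer $T\ge1$ and an integer $r\ge2$. Partition $N$ into sets $Q$, $K$ and $O$, put $P=K\cup O$, and assign a *type* $\tau(p)\in\{0,\dots,T\}$ to every $p\in P$. We require that

- $|Q|\ge6$;
- $K=K_1\cup\{z\}$, where $z\notin K_1$ and $|K_1|=r(T+1)$;
- all customers in $K$ have type $T$, and every type occurs at least twice in $O$.

For $t=0,\dots,T$, let $\ell_{tk}=t$ for $k\in K_1$, let $\ell_{tz}=t\bmod2$, and let $\beta_t=rt(t+1)/2$. For $b\subseteq K$ put

$$L_t(b)=\sum_{k\in b}\ell_{tk}-\beta_t .$$

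A vector $\omega\in\{0,\dots,T\}^K$ is *balanced* if $\omega_z\in\{0,1\}$ and

$$|\{k\in K_1:\omega_k<t\}|=rt+(-1)^t(1-\omega_z)\qquad(t=1,\dots,T).\tag{5}$$

When $\omega_z=1$, every value occurs $r$ times on $K_1$. When $\omega_z=0$, the multiplicities are $r-1$ for the value $0$, $r+1$ for the value $T$, and alternately $r+2$ and $r-2$ in between. Let $b_t(\omega)$ be the set counted in (5), with $z$ added if $\omega_z=0$.

A *weighting* assigns to each $(p,q)\in K\times Q$ a balanced vector $\omega^{pq}$ with $\omega^{pq}_p=\ell_{Tp}$. It is extended by $\omega^{pq}=\omega^{zq}$ for $p\in O\cup\{0\}$. Its *crossing inequality* is

$$\sum_{q\in Q}\sum_{p\in P}\Big(\sum_{k\in K}\ell_{\tau(p)k}f_{qp}^k-\beta_{\tau(p)}y_{qp}\Big)\le\sum_{p\in P\cup\{0\}}\sum_{q\in Q}\sum_{k\in K}\omega^{pq}_kf_{pq}^k.\tag{6}$$

**Proposition 2.** *Inequality (6) is valid for $\mathcal{CR}$. It is facet-defining if and only if, for every $t=1,\dots,T$, the vectors $b_t(\omega^{pq})$, $(p,q)\in K\times Q$, have rank $|K|$. With the other data fixed, different weightings define different faces.*

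**Proof.** We treat validity, sufficiency, necessity and distinctness in turn.

*Validity.* Write $\omega(b)=\sum_{k\in b}\omega_k$ and $a^+=\max(a,0)$. Summing (5) over $1,\dots,t$ gives

$$\sum_{k\in K_1}(t-\omega_k)^+=\beta_t-(1-\omega_z)\ell_{tz},$$

that is, $\sum_{k\in K}(\ell_{tk}-\omega_k)^+=\beta_t$. Hence $L_t(b)\le\omega(b)$ for every balanced $\omega$, with equality exactly when

$$\{k:\omega_k<\ell_{tk}\}\subseteq b\subseteq\{k:\omega_k\le\ell_{tk}\}.\tag{7}$$

Call such a set a *$t$-contact* of $\omega$. Three facts follow from (7).

- **(C1)** The empty set is a $0$-contact and $K$ is a $T$-contact. The set $b_t(\omega)$ is both a $(t-1)$-contact and a $t$-contact.
- **(C2)** If $\omega=\omega^{pq}$ with $p\in P$, then $b_t(\omega)$ and the smallest $t$-contact avoid $p$, and $K\setminus\{p\}$ is a $T$-contact.
- **(C3)** For each $k\in K$ there is a $t$ with $\omega_k=\ell_{tk}$. For any such $t$, the smallest $t$-contact avoids $k$ and remains a $t$-contact when $k$ is added.

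A *run* of a path is a maximal block of consecutive customers of $Q$. Suppose a run is entered by $e=(p,q)$ and left by $e'=(q',p')$, and let $b$ be the set of customers of $K$ after it. With $\tau(0)=0$, the slack of (6) is

$$h=\sum_{\text{runs}}\big(\omega^e(b)-L_{\tau(p')}(b)\big).$$

Every summand is nonnegative, so (6) is valid. A run with $b=\emptyset$ followed by a customer of $O$ of type $1$ contributes $r$, so $h$ is not identically zero.

By a *final run* we mean a run that ends the path. By an *initial run* we mean one that starts the path and is followed by a customer of $K$. Both contribute zero, by (C1).

Let $e=(p,q)\in P\times Q$, $e'=(q',p')\in Q\times P$ and $X\subseteq P$. Call $(e,e',X)$ a *tight triple* if $p\notin X$, $p'\in X$, and $X\cap K$ is a $\tau(p')$-contact of $\omega^e$. A tight triple is realized by a tight path that visits $P\setminus X$, then the run $\{q,q'\}$, then $X$, and then the rest of $Q$. Here $q=q'$ is allowed. By (C2), any two vertex-disjoint arcs $e\in P\times Q$ and $e'\in Q\times P$ belong to a tight triple.

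*Sufficiency.* Assume the rank condition and let $g$ vanish on all tight paths. We show in five steps that $g$ is a multiple of $h$.

*Step 1: terms within $P$ and within $Q$.* We check that the quadruples of $(P,P)$ and of $(Q,Q)$ are free in the set of tight paths. For each other customer $k$, we give two admissible sets $B$ that differ exactly in $k$.

Consider a quadruple in $P$.

- If $k\in P$, make $Q$ a final run and order $P$ at will.
- If $k\in Q$, start the order of $P$ with a customer of $K$ outside the quadruple, which is possible since $|K|\ge5$. Let $k$ either form an initial run or join the rest of $Q$ in the final run.

For a quadruple in $Q$, let $Q$ be a single run. The exchange does not affect the arcs entering and leaving this run.

- If $k\in Q$, make the run final and order it at will.
- If $k\in K$, choose both neighbors of the run in $O$ and use (C3).
- If $k\in O$, choose both neighbors in $K$, use (C2), and put $k$ on either side.

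Apply Proposition 1 to $(P,P)$ and then to $(Q,Q)$. The second application does not restore the terms removed by the first. Using (1), we are left with a constant, terms $a_{pq}x_{pq}$ with $(p,q)\in P\times Q$, and the terms of depot arcs and of arcs between $P$ and $Q$.

*Step 2: dependence on customers of $Q$.* Fix $k\in Q$. Take a tight path with two successive runs, each containing at least two customers other than $k$. Let $e'$ leave the first, let $e$ enter the second, and let $X$ be the set of customers between them. Moving $k$ from the interior of the first run to the interior of the second preserves tightness. Therefore

$$d_{e'k}+\sum_{p\in X}a_{pk}+d_{ek}=0.\tag{8}$$

First let the runs be initial and final, so that $X=P$. Any two arcs of $P\times Q$ avoiding $k$ are disjoint from a common arc of $Q\times K$ avoiding $k$. Thus $d_{ek}$ has the same value on all arcs of $P\times Q$ avoiding $k$. We make this value zero using the flow equation

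$$\sum_{p\in P\cup\{0\}}\sum_{q\in Q}f_{pq}^k-\sum_{q\in Q}\sum_{p\in P}f_{qp}^k=1.$$

Now (8) gives $d_{e'k}+\sum_{p\in X}a_{pk}=0$ for every tight triple $(e_0,e',X)$ whose arcs are disjoint and avoid $k$. For each $p\in P$, two such triples differ only in whether $X$ contains $p$. For $p\in K$, use (C3) and arcs with an end in $O$. For $p\in O$, use arcs with an end in $K$. Hence $a_{pk}=0$ for all $p$, and then $d_{e'k}=0$ for all $e'$.

*Step 3: decomposition into runs.* Make $Q$ a final run and exchange the first two customers of the path. This shows that $c_{0p}$ is constant on $P$. Making $Q$ an initial run and exchanging the last two customers shows the same for $c_{p0}$. Remove both constants by (3) at the depot. Then

$$g=\gamma+\sum_{\text{runs}}\big(G_e(X)-H_{e'}(X)\big).\tag{9}$$

Here $X$ is the set of customers of $P$ after the run, $G_{pq}$ is affine on the sets avoiding $p$, $H_{qp}$ is affine on the sets containing $p$, and $G_{0q},H_{q0}$ are constants.

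An initial or final run with at least two customers can be enlarged to all of $Q$ without changing its ends. It therefore contributes $-\gamma$ to (9). A path with one such run of each kind gives $\gamma-2\gamma=0$. Thus $\gamma=0$, these runs contribute zero, and

$$G_e(X)=H_{e'}(X)\quad\text{for every tight triple }(e,e',X).\tag{10}$$

Subtracting one affine function of $X$ from all $G_e$ and all $H_{e'}$ does not change $g$.

*Step 4: dependence on customers of $O$.* Fix $k\in O$. If $e\in P\times Q$ and $e'\in Q\times P$ are disjoint and avoid $k$, then $k$ can be added to or removed from $X$ in a tight triple. By (10), $k$ has the same coefficient in $G_e$ and $H_{e'}$.

These disjoint pairs connect all arcs between $P$ and $Q$ that avoid $k$. The coefficient is therefore common to all of them, and we subtract it. From now on, all $G_e$ and $H_{e'}$ depend only on $b=X\cap K$.

*Step 5: the remaining coefficients.* For $t\ge1$, the sets $b_t(\omega^{pq})$ lie on the hyperplane $\Pi_t=\{L_t=L_{t-1}\}$, which misses the origin. By the rank condition they span it affinely.

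It follows that, for every $t$, the $t$-contacts of $\omega^{pq}$ avoiding $p$, taken over all $(p,q)\in K\times Q$, affinely span $\mathbb R^K$. For $t=0$, use the sets $b_1(\omega^{pq})$ and $\emptyset$. For $t\ge1$, use the sets $b_t(\omega^{pq})$ and one set $b_t(\omega^{zq})\cup\{k\}$ with $k\in K_1$ and $\omega_k^{zq}=t$.

By (10), all arcs $e'$ whose head lies in $O$ and has type $t$ therefore carry the same function $H_t$. Since each type occurs twice in $O$, for every $e=(p,q)\in P\times Q$ we get

$$G_e(b)=H_t(b)\quad\text{for every $t$-contact $b$ of $\omega^e$ avoiding $p$.}\tag{11}$$

If the head $p'$ of $e'$ lies in $K$, then (C2), (10) and (11) give $H_{e'}=H_T$ on the sets $K\setminus\{p\}$, $p\in P\setminus\{p'\}$. These affinely span the sets containing $p'$, so $H_{e'}=H_T$ on its whole domain.

By (C1), (C2) and (11), $H_t-H_{t-1}$ vanishes on $\Pi_t$. Thus

$$H_t-H_{t-1}=\mu_t(L_t-L_{t-1})\qquad(t=1,\dots,T).$$

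Both values of $\omega^e_z$ occur on arcs whose tail is not $z$. The value $0$ occurs by the rank condition, and the value $1$ occurs on arcs leaving $O$. By (C3) and (11), the coefficient of $z$ in $H_t$ depends only on the parity of $t$. Its coefficient in $H_{t+1}-H_{t-1}$ is $\pm(\mu_t-\mu_{t+1})$, so all $\mu_t$ equal one number $\mu$.

After subtracting $H_0$ from all $G_e$ and $H_{e'}$, we have $H_t=\mu L_t$. Then (C2), (C3) and (11) give $G_e(b)=\mu\,\omega^e(b)$ for all $e\in P\times Q$. The initial and final runs of Step 3 give $G_{0q}=\mu L_T(K)=\mu\,\omega^{0q}(K)$ and $H_{q0}=0$. Hence $g=\mu h$.

*Necessity.* Suppose the rank condition fails for $t$. Since $\Pi_t$ misses the origin, the affine functions vanishing on all $b_t(\omega^{pq})$ form a space of dimension at least two. Choose in it a nonzero function $\Delta(b)=\Delta_0+\sum_{k\in b}\Delta_k$ with $\Delta_z=0$. Define $g$ by (9), with $\gamma=0$ and

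$$G_e(b)=\sum_{k\in b\cap K_1:\ \omega_k^e\ge t}\Delta_k,\qquad H_{qp}=\begin{cases}\Delta&\text{if }\tau(p)\ge t,\\0&\text{otherwise.}\end{cases}$$

Let $b$ be a $t'$-contact of $\omega^e$. If $t'<t$, then $G_e(b)=0$. If $t'\ge t$, then $\Delta(b)=\Delta(b_t(\omega^e))+G_e(b)=G_e(b)$. So $g$ vanishes on all tight paths.

Suppose that $g=\mu h$. For any $b\subseteq K$, compare two single-run paths that have this $b$, use the same entering arc from $O$, and leave the run to customers of $O$ of types $t$ and $t-1$. We obtain $\Delta=\mu(L_t-L_{t-1})$. The coefficient of $z$ forces $\mu=0$, contradicting $\Delta\ne0$. Thus (6) is not facet-defining.

*Distinctness.* Suppose that weightings $\omega$ and $\tilde\omega$ have the same tight paths. Let $(p,q)\in K\times Q$ and $k\in K\setminus\{p\}$. Single-run paths show that the two contacts of $\omega^{pq}$ in (C3) are also $t$-contacts of $\tilde\omega^{pq}$. Hence $\tilde\omega_k^{pq}=\ell_{tk}=\omega_k^{pq}$. Coordinate $p$ is prescribed, so the weightings coincide. □

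For fixed $Q,K,O,z,\tau,r$ and $T$, a most violated inequality (6) can be found in $O(n^3\log n)$ operations. Each $\omega^{pq}$, $(p,q)\in K\times Q$, is chosen independently, by sorting the flow values that multiply its free coordinates and trying the permitted values of $\omega_z$.

**Proposition 3.** *For large $n$, the number of facets of $\mathcal{CR}$ lies between $n^{(4/27-o(1))n^3}$ and $n^{3n^3}$. The lower bound holds already for facets of the form (6).*

**Proof.** For large $d$, a $d$-dimensional 0/1-polytope has at most $30(d-2)!$ facets [5]. Since $\dim\mathcal{CR}<n^3$, the upper bound follows.

For the lower bound, take $r=\lceil\log n\rceil$ and an odd $T$ with $m:=r(T+1)=2n/3+O(\log n)$. Let $|O|=2(T+1)$, so that $T=o(n)$ and $|Q|=(1/3-o(1))n$. We reserve $q_0,\dots,q_T\in Q$ to enforce the rank condition.

Fix $t\in\{1,\dots,T\}$. Since $0<m-rt<m$, there are $m$ linearly independent subsets of $K_1$ of size $m-rt$. Let $M$ be the matrix with these sets as rows. A nonzero term of $\det M$ indexes them as $D_p$, $p\in K_1$, with $p\in D_p$. Their complements are also independent: if $J$ is the all-ones matrix, then $J-M=M\big(J/(m-rt)-I\big)$ is nonsingular.

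Give arc $(p,q_t)$ a balanced vector with $\omega_z=1$, $\omega_p=T$ and $b_t(\omega)=K_1\setminus D_p$. Give one arc from $K_1$ to $q_0$ a permitted vector with $\omega_z=0$. The rank condition now holds for every $t$, however the weighting is completed.

There remain $m(|Q|-T-1)$ arcs from $K_1$ to unreserved customers of $Q$. Each can independently receive any of

$$\frac{m!}{(T+1)(r!)^{T+1}}\ \ge\ \frac1{T+1}\Big(\frac m{3r}\Big)^m=n^{(1-o(1))m}$$

balanced vectors with $\omega_z=1$ and $\omega_p=T$. By Proposition 2, all these choices yield different facets. Finally, $m^2(|Q|-T-1)=(4/27-o(1))n^3$. □

### 3.2. Inequalities derived from LOP

Let $S\subseteq N$ and $R=N\setminus S$. The customers in $R$ are called *spare*. Let $s(x)\ge0$ define a facet of the linear ordering polytope on $S$ that is *nontrivial*, meaning that it is not defined by a bound $x_{ij}\ge0$.

Denote by $\Omega$ the set of orders of $S$ with $s=0$, by $F$ the face $s=0$ of $\mathcal{CR}$, and by $E$ the set of arcs within $S\cup\{0\}$. An arc *occurs* in an order of $S$ if its ends are consecutive once the depot is placed at both extremes. For an arc $e$ within $S$, let $\mathcal B_e$ consist of the subsets of $S$ that follow $e$ in those orders of $\Omega$ in which it occurs.

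**Proposition 4.** *Let $|R|\ge5$. A function vanishes on $F$ if and only if it has the form*

$$\lambda s+\sum_{e\in E}y_e\psi_e,\tag{12}$$

*where every single arc term vanishes on $F$. This representation is unique. Consequently, $\dim\mathcal{CR}-\dim F=1+\sum_{e\in E}\nu_e$, where*

- *for a depot arc, $\nu_e=0$ if it occurs in an order of $\Omega$, and $\nu_e=1$ otherwise;*
- *for an arc within $S$, $\nu_e=|S|-2-\dim\operatorname{aff}\mathcal B_e$ if $\mathcal B_e\neq\emptyset$, and $\nu_e=n-1$ otherwise.*

**Proof.** Functions of the stated form clearly vanish on $F$. Conversely, let $g$ vanish on $F$.

For each $i\in S$, the sets following $i$ in the orders of $\Omega$ affinely span $\mathbb R^{S\setminus\{i\}}$. Otherwise, since $s$ defines a facet, $s$ would be an affine function of $(x_{ik})_{k\in S\setminus\{i\}}$ alone. These variables take all 0/1 values, so $s\ge0$ would follow from their bounds and the facet would be trivial.

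Spare customers can be inserted anywhere in an order of $\Omega$. Hence every quadruple of $(N,R)$ is free in the set of paths of $F$. Indeed, if it contains a customer of $S$, place it at the position of that customer. If not, place it immediately before or after a fixed customer of $S$. In both cases, put each remaining spare customer at either end of the path.

Apply Proposition 1. Exchanging two spare customers at the start, or at the end, shows that $c_{0t}$ and $c_{t0}$ are constant on $R$. We remove them by (3) at the depot. For $i\in S$ and spare $t,u,v$, comparing the blocks $u\,t\,i\,v$ and $u\,i\,t\,v$ gives $a_{it}=a_{ti}$. By (1), we arrive at

$$g=\alpha(x)+\sum_{e\in E}y_e\psi_e,$$

where $\alpha$ is affine in the precedence variables of $S$.

Fix $\sigma\in\Omega$. If an arc $e=(i,j)$ within $S$ occurs in $\sigma$, comparing $u\,t\,i\,j\,v$ with $u\,i\,j\,t\,v$ shows that $\psi_e$ does not depend on spare customers. Thus every arc occurring in $\sigma$ has a well-defined value $\psi_e(\sigma)$. Let $\Gamma$ be the sum of $\alpha(\sigma)$ and all these values.

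Inserting the spare customers into exactly one arc, or exactly two arcs, of $\sigma$ gives

$$\Gamma-\psi_e(\sigma)=0,\qquad\Gamma-\psi_e(\sigma)-\psi_{e'}(\sigma)=0.$$

So all $\psi_e(\sigma)$ vanish, and so does $\alpha(\sigma)$. As $s$ defines a facet, $\alpha=\lambda s$. This proves (12).

If a function (12) is identically zero, the last two paragraphs apply to every order $\sigma$ of $S$. They give $\lambda=0$ and $\psi_e=0$ for all $e$, which proves uniqueness. Finally, $\nu_e$ is the dimension of the space of terms of $e$ that vanish on $F$. □

Call a function (12) with $\lambda=0$ a *correction*. By a *lifting* of $s$ we mean a valid inequality $h\ge0$ such that $s-h$ is a correction. Its face contains $F$, and $h\neq0$ by uniqueness. If $g$ vanishes on that face, then $g-\lambda h$ is a correction for some $\lambda$. This yields the following test.

**Corollary 1.** *Let $|R|\ge5$. A lifting of $s$ is facet-defining if no nonzero correction vanishes on all its tight paths.*

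#### 3.2.1. 3-Cycle inequalities

The LOP facet $s=2-x_{ij}-x_{jk}-x_{ki}\ge0$ [6] has slack $1$ on the orders $kji$, $jik$, $ikj$, and slack $0$ on the other three. For each order $abc$ with slack $1$, let $\theta_{abc}$ be either $f_{ab}^c$ or $y_{bc}-f_{bc}^a$.

**Proposition 5.** *For $n\ge8$, the 3-Cycle inequality defines a face of codimension $3n-2$, and all eight inequalities*

$$x_{ij}+x_{jk}+x_{ki}+\theta_{kji}+\theta_{jik}+\theta_{ikj}\le2$$

*are facet-defining for $\mathcal{CR}$.*

Four of these eight inequalities are given in [9, Propositions 5 and 6].

**Proof.** We have $\nu_e=n-1$ for the arcs $(k,j),(j,i),(i,k)$, and $\nu_e=0$ otherwise. This gives the codimension. The inequalities are liftings because $\theta_{abc}=1$ forces the order $abc$.

Let a correction vanish on the tight paths, and let $abc$ have slack $1$. Any path with this order that uses the arc chosen in $\theta_{abc}$ is tight. Insert a spare customer into the other arc and place the remaining ones at either end. Varying these choices shows that the term of the chosen arc vanishes for this order, wherever the spare customers are. Paths using both arcs then give the same conclusion for the other term.

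Each of the three arcs comes first in one such order and second in another. So its term is zero, and Corollary 1 applies. □

#### 3.2.2. $k$-Fence inequalities

Let $S=U\cup W$, where $U=\{u_1,\dots,u_k\}$ and $W=\{w_1,\dots,w_k\}$ are disjoint. For $k\geq3$, the inequality

$$\sum_a x_{u_aw_a}+\sum_{a\ne b}x_{w_bu_a}\le k^2-k+1$$

defines a nontrivial facet of the linear ordering polytope [6]. For $k=3$, let $\Theta=\sum f_{u_au_b}^{u_c}$, summed over distinct $a,b,c$. For $k\ge4$, let $\Theta=0$.

**Proposition 6.** *For $k\ge3$ and $n\ge2k+5$, the inequality*

$$\sum_ax_{u_aw_a}+\sum_{a\ne b}x_{w_bu_a}+\sum_b\ \sum_{i\in S\setminus\{u_b,w_b\}}\Big((k-2)y_{iw_b}+f_{iw_b}^{u_b}-\sum_{a\ne b}f_{iw_b}^{u_a}\Big)+\Theta\le k^2-k+1\tag{13}$$

*defines a facet of $\mathcal{CR}$ that contains the face of the $k$-Fence inequality.*

**Proof.** Put $\kappa_b=\sum_{a\ne b}x_{u_aw_b}-x_{u_bw_b}$. The slack of the fence is $s=1+\sum_b\kappa_b$, and the bracket in (13) equals $y_{iw_b}\kappa_b$ on paths. Call $w_b$ *passive* if its immediate predecessor lies in $S\setminus\{u_b\}$, and *active* otherwise. The slack of (13) is then

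$$h=1+\sum_{w_b\text{ active}}\kappa_b-\Theta.$$

Thus $h+\Theta$ is the value of $s$ after all passive customers are moved to the front, and so it is nonnegative. If $\Theta\ne0$, then $k=3$, $\Theta=1$, and the first two customers of $U$ are consecutive. Every $w_b$ is then preceded by none or by at least two customers of $U$. Hence all $\kappa_b\ge0$ and again $h\ge0$. This proves validity.

For a word $D$ in $S$, let $[D]$ denote any order consisting of the unused members of $W$, then $D$, then the unused members of $U$. Suppose that $u_a$ precedes $w_a$ for exactly $t$ indices. Each pair of these indices contributes at least one to $\sum_{a\ne b}x_{u_aw_b}$, so $s\ge1-t+\binom t2$. Therefore $s=0$ exactly when $t\in\{1,2\}$ and this sum equals $t-1$. In other words, $\Omega$ consists of the orders $[u_aw_a]$ and $[u_aw_au_bw_b]$.

On $F$, every passive customer thus has $\kappa_b=0$, and $\Theta=0$. So (13) is a lifting.

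Let a correction $\sum_e y_e\psi_e$ vanish on all tight paths. The *signature* of an arc within $S$ is the set of members of $U$ before it and members of $W$ after it, its own ends excluded. Each $\psi_e$ is an affine function of the signature and of the set of spare customers after $e$.

Because each arc term vanishes on $F$, we already have $\psi_e=0$ in two situations:

- $e$ lies within $W$ and its signature is a nonempty subset of $W$;
- $e$ lies within $U$ and its signature is a nonempty subset of $U$.

Turn each word $D$ of the table below into a path as follows. Take the order $[D]$ and insert spare customers at the start, at the end, on both sides of $D$, and at the symbol $\ast$ if present. Five spare customers suffice. The indices $a,b,c,d$ are distinct and otherwise arbitrary.

| Case | Arc $e$ | Words, each followed by the signature of $e$ |
|---|---|---|
| 1 | $(u_a,w_a)$ | $u_aw_a$: $\emptyset$; $\ u_cw_cu_aw_a$: $\{u_c\}$; $\ u_aw_au_cw_c$: $\{w_c\}$ |
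| 2 | $(w_a,u_b)$ | $w_au_bw_b$: $\{w_b\}$; $\ u_aw_au_b$: $\{u_a\}$; $\ u_aw_au_bw_b$: $\{u_a,w_b\}$; $\ w_au_bw_bu_cw_c$: $\{w_b,w_c\}$; $\ u_cw_cu_aw_au_b$: $\{u_a,u_c\}$ |
| 3 | $(u_a,w_b)$ | $u_cw_cu_aw_b$: $\{u_c\}$; $\ u_cw_cu_b\ast u_aw_b$: $\{u_b,u_c\}$; $\ u_cw_cu_aw_b\ast w_a$: $\{u_c,w_a\}$; $\ u_aw_b\ast w_a$: $\{w_a\}$; $\ u_aw_b\ast w_au_cw_c$: $\{w_a,w_c\}$ |
| 4 | $(w_a,w_b)$ | $u_aw_aw_b$: $\{u_a\}$; $\ u_cw_cu_aw_aw_b$: $\{u_a,u_c\}$; $\ u_aw_aw_bu_cw_c$: $\{u_a,w_c\}$; $\ w_aw_bu_cw_c$: $\{w_c\}$; $\ u_cw_cu_bw_aw_b$: $\{u_b,u_c\}$ |
| 5 | $(w_a,u_a)$ | $u_cw_cw_au_a$: $\{u_c\}$; $\ u_cw_cu_bw_au_a$: $\{u_b,u_c\}$; $\ u_cw_cw_au_aw_b$: $\{u_c,w_b\}$ |
| 6 | $(u_a,u_b)$ | $u_cw_cu_au_b$: $\{u_c\}$; $\ u_cw_cu_au_bw_a$: $\{u_c,w_a\}$; $\ u_cw_cu_au_bw_aw_b$: $\{u_c,w_a,w_b\}$ |
| | also, if $k\ge4$ | $u_cw_cu_d\ast u_au_b$: $\{u_c,u_d\}$; $\ u_cw_cu_au_bw_d$: $\{u_c,w_d\}$ |
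| | also, if $k=3$ | $u_au_b$: $\emptyset$; $\ u_au_bw_c$: $\{w_c\}$ |

All these paths are tight. In the last line, $\Theta=1$ and every active customer has $\kappa_b=0$. In every other line, moving the passive customers to the front produces an order of $\Omega$.

Treat the cases in order. On each listed path, every arc term other than that of $e$ is already known to vanish, by an earlier case or by one of the two situations above. Hence $\psi_e$ vanishes on that path too.

The first word of each case needs only four spare customers. Any chosen fifth one can be moved from the start to the end, so $\psi_e$ does not depend on spare customers. For each element of $S$ other than the ends of $e$, the case lists two signatures that differ exactly in that element. Hence $\psi_e=0$.

Only the depot arcs remain. The arcs $(0,w_a)$ and $(u_a,0)$ occur in $\Omega$, so their coefficients vanish. For $(0,u_a)$, use the tight path consisting of $u_aw_a$, the rest of $W$, the rest of $U$, and $R$. For $(w_b,0)$, use the tight path consisting of $R$, $W\setminus\{w_a,w_b\}$, $u_aw_a$, the rest of $U$ ending with $u_c$, and $w_b$. The correction is therefore zero, and Corollary 1 completes the proof. □

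The terms added in (13) vanish on the fence face but can be negative elsewhere. Thus (13) is not a term-by-term strengthening of the $k$-Fence inequality.

## 4. Conclusions and future work

Crossing inequalities raise the number of known facets of $\mathcal{CR}$ from $O(n^4)$ to $n^{\Theta(n^3)}$, and this order of the exponent is exact. Its constant remains undetermined between $4/27$ and $3$. For inequalities inherited from LOP, Proposition 4 describes all corrections available for lifting, and Proposition 6 gives a facet for every $k$-Fence. Both assume five spare customers, a number we have not tried to minimize.

No computational experiments were carried out. Since the weights of a crossing inequality can be optimized by sorting, a natural next step is to find good ways of choosing the partition and the types within a cutting plane algorithm.
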